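\documentclass[a4paper,UKenglish]{lipics-v2019}

\title{Ratio 2 for semi-uncrossable set families without laminar witness families}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Ratio 2 without laminar witness families}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Design and analysis of algorithms}
\keywords{primal-dual algorithm, semi-uncrossable set family, witness set}
\nolinenumbers

\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}
\newcommand{\empt}{\emptyset}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\sfec}{\textsc{Set Family Edge Cover}}

\begin{document}

\maketitle

\begin{abstract}
A set family $\FF$ is \textbf{semi-uncrossable} if, together with any two members $A,B$, it contains
both $A \sem B$ and $B \sem A$, or contains $A \cap B$ and at least one of $A \cup B, A \sem B, B \sem A$.
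Nutov [arXiv:2307.08270] showed that the primal-dual algorithm of Williamson, Goemans, Mihail, and Vazirani
covers such a family by an edge set of cost at most twice the optimum.
Previous proofs first uncross the witness sets of a minimal cover into a laminar family,
and then count along the tree of this family.
We give a short self-contained proof that needs neither step.
It deletes the inclusion-minimal members of $\FF$ in a greedy order,
and shows that each deletion accounts for at most two edge ends.
\end{abstract}

\section{Introduction} \label{s:intro}

An edge \textbf{covers} a node set $S$ if exactly one of its ends is in $S$.
We write $\delta_J(S)$ for the set of edges of $J$ that cover $S$, and put $d_J(S)=|\delta_J(S)|$.
An edge set $J$ is a \textbf{cover} of a set family $\FF$ if $d_J(S) \geq 1$ for every $S \in \FF$.
We study the following problem.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth} \noindent
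\underline{\sfec} \\
\emph{Input:} \ \ A graph $G=(V,E)$, costs $c_e \geq 0$ on its edges, and a family $\FF$ of subsets of $V$. \\
\emph{Output:} A cover $J \subs E$ of $\FF$ of minimum cost.
\end{minipage}}
\end{center}

We assume that $E$ covers $\FF$; in particular, $\empt,V \notin \FF$.
The inclusion-minimal members of a family are its \textbf{cores},
and $\FF^J=\{S \in \FF : d_J(S)=0\}$ is the \textbf{residual family} left by $J$.
As in \cite{WGMV,N}, we access $\FF$ only through a polynomial time procedure
that, given $J$, lists the cores of $\FF^J$.

The primal-dual $2$-approximation originates in the \textsc{Steiner Forest} algorithm of Agrawal, Klein, and Ravi \cite{AKR}
and in its generalization by Goemans and Williamson \cite{GW}.
Williamson, Goemans, Mihail, and Vazirani \cite{WGMV} obtained the same ratio for all \textbf{uncrossable} families,
in which any two members $A,B$ satisfy $A \cap B,A \cup B \in \FF$ or $A \sem B,B \sem A \in \FF$.
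Nutov \cite{N} found that a weaker condition is enough.

\begin{definition}[\cite{N}] \label{d:semi}
A set family $\FF$ is \textbf{semi-uncrossable} if every $A,B \in \FF$ satisfy at least one of the following:
\begin{itemize}
\item $\FF$ contains both $A \sem B$ and $B \sem A$;
\item $\FF$ contains $A \cap B$ and at least one of $A \cup B, A \sem B, B \sem A$.
\end{itemize}
\end{definition}

The purpose of this paper is to give a simpler proof of the main result of \cite{N}.

\begin{theorem}[Nutov \cite{N}] \label{t:main}
The algorithm of \cite{WGMV} is a polynomial time $2$-approximation algorithm for {\sfec}
whenever $\FF$ is semi-uncrossable.
\end{theorem}

A routine duality argument reduces the theorem to a degree bound:
in an inclusion-minimal cover $I$, the cores have average degree at most $2$.
The difficulty lies in this bound.
By minimality, every $e \in I$ has a \textbf{witness}, that is, a set $A \in \FF$ with $\delta_I(A)=\{e\}$.
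The proofs of the degree bound that we know of all follow the plan of \cite{WGMV}.
\begin{enumerate}
\item Choose one witness for each edge so that the chosen sets form a laminar family
(any two of them are disjoint or nested).
\item Bound the degrees by a counting argument on the tree of this family.
\end{enumerate}
In \cite{N} these are Lemmas 7 and 8; here and below we refer to the arXiv version of July 2023.
Bansal, Cheriyan, Grout, and Ibrahimpur \cite{BCGI} carried out the first step for the wider class of pliable families.
The shortest treatment known to us is the recent one of Nutov and Koren \cite{NK}.
They insert the witnesses one by one, and restore laminarity at each insertion
by a suitably ordered sequence of exchanges \cite[Lemma~11]{NK}.
They then split the tree into ``hollow subtrees'' and pay for its edges with tokens;
see \cite[Lemma~27]{NK} and the paragraph after it.
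The next example shows that the first step does require care.

\medskip

\noindent
\textbf{Example.}
Let $V$ consist of nodes $s,t$ and a set $X$ of three further nodes, and let $x \in X$.
Take $A=\{s,t\}$, $B=X \cup \{s\}$, and $\FF=\{A,B,\{s\},X\}$.
This family is semi-uncrossable, and $I=\{st,sx\}$ is an inclusion-minimal cover of it.
The only witness for $st$ is $B$, and the witnesses for $sx$ are $A$ and $X$.
Thus the choice of witnesses of least total size is $\{A,B\}$, which is not laminar.
(This is the choice made in the proof of \cite[Lemma~7]{N}.
The statement of that lemma is nevertheless true, by \cite{BCGI}.)

\medskip

Our proof considers all witnesses of an edge together, and so never has to make a consistent choice among them.
Say that an edge \emph{depends} on a core if all its witnesses contain this core.
We repeatedly pick a core on which the fewest edges depend, charge these edges to it,
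and delete all sets that contain it.
By comparing just two edges at a time, we show that the edges charged in one step
have at most one end in the current cores and at most one end in the cores deleted earlier.
This gives the degree bound with no laminar family, exchange procedure, or tree.

The algorithm, the reduction to the degree bound, and the notion of a witness come from \cite{GW,WGMV},
and parts (i) and (ii) of Lemma~\ref{l:basic} are stated in \cite{N}.
Inspecting the positions of two edges relative to their witnesses, as in Lemma~\ref{l:pair},
is also the first move of the uncrossing proofs \cite{WGMV,BCGI,N,NK}.
To our knowledge, the use of dependent edges and the greedy deletion order are new.

Section~\ref{s:main} contains the entire proof, including the standard parts.

\section{Proof of Theorem~\ref{t:main}} \label{s:main}

Let $\FF$ be semi-uncrossable. Under either alternative of Definition~\ref{d:semi}, any $A,B \in \FF$ satisfy
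\begin{gather}
A \cap B \in \FF \ \mbox{ or } \ A \sem B \in \FF \ , \label{e:cap} \\
A \cup B \in \FF \ \mbox{ or } \ A \sem B \in \FF \ \mbox{ or } \ B \sem A \in \FF \ . \label{e:cup}
\end{gather}
Call $A \cap B, A \cup B, A \sem B, B \sem A$ the \textbf{corners} of $A,B$.
An edge that covers neither $A$ nor $B$ covers no corner,
since its two ends agree on membership in $A$ and on membership in $B$.

\begin{lemma} \label{l:basic}
Let $\FF$ be semi-uncrossable, let $J$ be an edge set, and let $C$ be a core of $\FF$.
\begin{enumerate}[(i)]
\item $\FF^J$ is semi-uncrossable.
\item Every $S \in \FF$ contains $C$ or is disjoint from $C$. Hence distinct cores are disjoint.
\item The members of $\FF$ that do not contain $C$ form a semi-uncrossable family,
whose cores are the cores of $\FF$ other than $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the corners of two sets uncovered by $J$ are uncovered by $J$.
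For (ii), one of $C \cap S, C \sem S$ is in $\FF$ by (\ref{e:cap}), and it equals $C$ because $C$ is minimal.
For (iii), these members are the ones disjoint from $C$, a property inherited by corners.
They include all the other cores, and each of them contains one of those cores.
\end{proof}

The algorithm of \cite{WGMV} maintains an edge set $J$, initially empty,
and values $y_S \geq 0$ for $S \in \FF$, initially zero.
The \textbf{load} of an edge $e$ is the sum of $y_S$ over the sets $S$ that $e$ covers, and it is kept at most $c_e$.
Thus $y$ is a feasible dual solution of the standard LP-relaxation.
In particular, summing the loads over an optimal cover gives $\sum_S y_S \leq \mathsf{opt}$.

\textbf{Phase 1.} While $\FF^J \neq \empt$, increase $y_C$ by a common amount (possibly zero) for all cores $C$ of $\FF^J$,
until some edge $e$ that covers one of them has load $c_e$. Add $e$ to $J$.

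\textbf{Phase 2.} Examine the edges of $J$ from the last added to the first,
and discard an edge if the current set still covers $\FF$ without it.
Return the set $I$ of remaining edges.

Each phase has at most $|E|$ iterations, with one core computation per iteration, so the running time is polynomial.
The approximation ratio rests on the following degree bound, which is Lemma~6 of \cite{N}.

\begin{lemma} \label{l:deg}
If $I$ is an inclusion-minimal cover of a semi-uncrossable family $\FF \neq \empt$ with set of cores $\CC$,
then $\sum_{C \in \CC} d_I(C) \leq 2|\CC|-1$.
\end{lemma}

To deduce Theorem~\ref{t:main}, let $J_i$ be the set $J$ at the start of iteration $i$ of Phase~1,
let $\CC_i$ be the set of cores of $\FF^{J_i}$, and let $\eps_i$ be the amount of the increase.
The set $I \sem J_i$ covers $\FF^{J_i}$.
When Phase~2 kept an edge $e \in I \sem J_i$, all of $I \cup J_i$ was still present,
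so $(I \cup J_i) \sem \{e\}$ does not cover $\FF$.
Hence $I \sem J_i$ is an inclusion-minimal cover of $\FF^{J_i}$, which is semi-uncrossable by Lemma~\ref{l:basic}(i).
The cost of each edge of $I$ equals its load, and no edge of $J_i$ covers a member of $\CC_i$. So by Lemma~\ref{l:deg},
\[
\sum_{e \in I} c_e = \sum_{S \in \FF} y_S \, d_I(S)
= \sum_i \eps_i \sum_{C \in \CC_i} d_{I \sem J_i}(C)
\leq 2 \sum_i \eps_i |\CC_i| = 2 \sum_{S \in \FF} y_S \leq 2 \cdot \mathsf{opt} \ .
\]

It remains to prove Lemma~\ref{l:deg}.
In the next two lemmas, $I$ is any cover, not necessarily minimal, of a semi-uncrossable family $\FF$.
For a core $C$, the set of edges that \textbf{depend} on $C$ is
\[
D(C)=\{e \in I : e \mbox{ has a witness in } \FF, \mbox{ and every witness for } e \mbox{ contains } C\} \ .
\]
We write $e \subs B$ if both ends of $e$ are in $B$.
Note that if $B$ is a witness for $f$, then every edge of $I \sem \{f\}$ has both ends in $B$ or no end in $B$.

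\begin{lemma} \label{l:pair}
Let $e \in D(C)$ and $f \in D(C')$ be distinct edges, let $A$ be a witness for $e$, and let $B$ be a witness for $f$.
\begin{enumerate}[(i)]
\item If $e \subs B$ then $C \subs B$.
\item If $C=C'$ then exactly one of $e \subs B$, $f \subs A$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
The only edges of $I$ that can cover a corner of $A,B$ are $e$ and $f$.
Thus a corner covered by neither is not in $\FF$, and a corner in $\FF$ that contains no end of $f$ is a witness for $e$.
\begin{enumerate}[(a)]
\item
Suppose that $e \subs B$ and $f \subs A$. Then $A \cup B$ is not covered,
so by (\ref{e:cup}) and symmetry we may assume that $B \sem A \in \FF$.
Now $A$ and $B \sem A$ are disjoint witnesses for $e$, yet both contain $C$. So this case cannot occur.
\item
Suppose that $e \subs B$ and $f \not\subs A$. Then $A \sem B$ is not covered,
so by (\ref{e:cap}) $A \cap B$ is a witness for $e$. Hence $C \subs B$.
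\item
Suppose that $e \not\subs B$ and $f \not\subs A$. Then $A \cap B$ is not covered,
so by (\ref{e:cap}) $A \sem B$ is a witness for $e$. Hence $C \cap B=\empt$, and since $C' \subs B$ we get $C \neq C'$.
\end{enumerate}
Part (i) follows from (a) and (b), and part (ii) from (a) and (c).
\end{proof}

When we count the ends of a set of edges, a node is counted once for each of these edges that is incident to it.

\begin{lemma} \label{l:step}
Let $C$ be a core with $|D(C)|$ minimum, and let $R$ be the set of nodes that lie in no member of $\FF$.
Then the edges of $D(C)$ have altogether at most one end in the union of the cores, and at most one end in $R$.
\end{lemma}
\begin{proof}
Let $C'$ be any core that contains an end of some $e \in D(C)$. We claim that $D(C')=D(C)$.
Let $f \in D(C') \sem \{e\}$. Every witness $B$ for $f$ contains $C'$, and thus contains an end of $e$.
So $e \subs B$, and $C \subs B$ by Lemma~\ref{l:pair}(i). Thus $f \in D(C)$.
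This shows that $D(C') \subs D(C)$, and equality follows from the choice of $C$.

Let $U$ be the union of all such cores $C'$. We must show that $D(C)$ has at most one end in each of $U,R$.
Every witness for an edge of $D(C)$ contains $U$, by the claim, and is disjoint from $R$.
As an edge covers its witness, no edge of $D(C)$ has both ends in $U$ or both ends in $R$.
Now let $e,f \in D(C)$ be distinct, with witnesses $A,B$, respectively.
If each of $e,f$ has an end in $U$, then both $e \subs B$ and $f \subs A$ hold.
If each has an end in $R$, then neither holds.
Both possibilities contradict Lemma~\ref{l:pair}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:deg}]
Keeping $I$ fixed, repeat the following step until the family is empty:
choose a core $C$ with $|D(C)|$ minimum, where $D(\cdot)$ refers to the current family,
and delete all sets that contain $C$.
By Lemma~\ref{l:basic}, the family stays semi-uncrossable, its cores are the members of $\CC$ not yet chosen,
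and its members are disjoint from the cores already chosen.
So there are exactly $|\CC|$ steps, and Lemma~\ref{l:step} applies to each of them.
It shows that $D(C)$ has at most one end in the current cores and at most one end in the cores chosen earlier.
In the first step no core was chosen earlier.

Every $e \in I$ has a witness at the start, since $I$ is minimal, and has none at the end.
In the step that deletes its last witness, $e \in D(C)$.
Hence the edges of $I$ have at most $2|\CC|-1$ ends in the members of $\CC$.
As these are pairwise disjoint, $\sum_{C \in \CC} d_I(C) \leq 2|\CC|-1$.
\end{proof}

The proof of Theorem~\ref{t:main} is now complete.

\section{Concluding remarks} \label{s:concl}

The deletion process belongs only to the analysis.
The algorithm, the way it accesses $\FF$, and the bound $2|\CC|-1$ are the same as in \cite{N}.
The bound is attained in the example of Section~\ref{s:intro},
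where the first step accounts for $st$, with one end in a core, and the second for $sx$, with two.
Since uncrossable families are semi-uncrossable, we also get a proof of
the ratio $2$ of \cite{WGMV} that uses no laminar family.

To relate our count to the earlier ones, suppose that $\FF$ is laminar and that each edge has a unique witness.
Then $D(C)$ corresponds to the path from $C$ to the root in the tree of witnesses,
and the greedy rule picks a core closest to the root.
So each core pays for a path above it, much as in the token argument of \cite{NK}.
What Lemma~\ref{l:step} shows is that these paths can be defined and bounded without constructing the tree.

Pliable families need not satisfy (\ref{e:cap}), and their members may split a core, so our proof does not apply to them.
It would be interesting to know whether a deletion argument can also shorten the analyses in \cite{BCGI,N-tight,NK}.

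\end{document}
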